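\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\PP}{\text{pr}}
\newcommand{\PA}{\text{PA}}
\newcommand{\CH}{\text{CH}}
\newcommand{\AN}{\text{AN}}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\cum}{cum}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}
\title{Parent regression in linear structural equation models\\ and a sharp bound on moment identities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ancestor regression controls false claims about the ancestors of a target in an acyclic linear structural equation model without hidden variables. It gives no such control for parents. We determine how far the approach extends to them. With a different response, the population least squares coefficients become proportional to the direct effects on the target, without knowledge of the causal order. If the errors have densities and finite fourth moments, this gives asymptotically valid tests and confidence sets. With a randomly drawn transformation, the tests find all parents whenever the target's own error is non-Gaussian. For a Gaussian target error we prove a lower bound. Consider a polynomial in the cumulants of $p$ variables that vanishes whenever a given edge is absent, and whose monomials contain higher cumulants of total order at most $w$, where $3\le w\le p$. Unless its degree in the target is at least $2^{p-w}$, it vanishes at every model with a Gaussian target error, even if all other errors are non-Gaussian. The bound is attained up to an additive term $2w-1$.
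\end{abstract}

\section{Introduction}\label{sec:intro}
We show that the parents of a variable in a linear structural equation model can be read off two least squares fits, and we prove where methods of this kind must stop.
\begin{description}
\item \hspace*{6mm}
Let $Y$ be a centered target and let $X$ collect the other variables, in unknown causal order. Compute the residual $Z$ of $Y$ on $X$. Then regress the product $ZY$ on $Y$ and $X$. In the population, the coefficient of $X_k$ is the direct effect of $X_k$ on $Y$ times a constant. The constant is nonzero exactly when the error term of $Y$ has a nonzero third moment.
\end{description}
We call this parent regression. A variant based on pairs of observations replaces skewness by any departure from Gaussianity. The coefficients of non-parents are zero whatever the shapes of the error distributions, and faithfulness plays no role.

The starting point is the ancestor regression of \citet{SB23}, in which $f(Y)$ is regressed on $Y$ and $X$ and all non-ancestors receive the coefficient zero. These authors suggest finding parents by a second regression on the detected ancestors, and they point out that their guarantee does not cover this step. Theorems \ref{thm:identity} and \ref{thm:normal} supply the missing guarantee by another route. One difference remains: ancestor regression can have power when the error of $Y$ is Gaussian, and parent regression cannot. Theorem \ref{thm:lower} shows that, for a fixed total order of higher cumulants, no polynomial moment identity removes this difference unless its degree is exponential in the number of variables. It also gives the exact exponent.

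Identifiability itself is well understood. The graph is identifiable with at most one Gaussian error \citep{Shimizu06}, and \citet{Hoyer08} treat arbitrary mixtures of Gaussian and non-Gaussian errors under faithfulness. The moment statistics of \citet{WD20} are used within a sequential search for the order. Closest to our aim are \citet{WKD23}, whose confidence sets for orderings give intervals for causal effects and tolerate Gaussian errors, at the cost of a branch-and-bound search over orderings. For Gaussian models, \citet{Jahn26} control false discoveries and \citet{Zhao26} studies the length of honest intervals, both under forms of faithfulness. Polynomial constraints on higher moments have been studied for a given graph \citep{Amendola23} and for the model class as a whole \citep{SD23}. We are not aware of an earlier closed formula for direct effects that is free of the causal order, or of a degree bound for identities that test a single edge.

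We write $e_j$ for the $j$-th unit vector, $\kappa_r(Y)$ for the $r$-th cumulant of $Y$, and $\cum(Y_1,\ldots,Y_r)$ for a joint cumulant. Singletons are written without braces in set operations. The number of variables $p$ is fixed in all limit statements. The paper is theoretical and contains no simulations. Proofs are collected in Appendix \ref{app:proofs}.

\section{Parent regression}
\subsection{Model and method}
Let $X\in\mathbb{R}^p$ satisfy
\begin{equation}\label{eq:model}
X_j \leftarrow \sum_{k\neq j}\theta_{j,k}X_k+\Psi_j,\qquad j=1,\ldots,p,
\end{equation}
with independent errors $\Psi_j$ of mean zero and variance $\sigma_j^2\in(0,\infty)$. The graph has an edge $k\to j$ if $\theta_{j,k}\neq0$, and it is assumed to be acyclic. Parents, children and ancestors are denoted by $\PA(j)$, $\CH(j)$ and $\AN(j)$. Put $\Sigma=E(XX^\top)$ and $\Omega=\Sigma^{-1}$.

Fix a target $j$. The method uses a predictor vector $D$, a scalar $F$ and a constant $\nu$, in one of three versions:
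\begin{align*}
&\text{(a)} & D&=X, & F&=X_j, & \nu&=0;\\
&\text{(b)} & D&=X, & F&=X_j^2, & \nu&=2;\\
&\text{(c)} & D&=(X-X')/\sqrt2, & F&=f(X_j+X_j'), & \nu&=0.
\end{align*}
In (c), $X'$ is an independent copy of $X$ with errors $\Psi'$, and $f$ is a measurable function. In each version $E(DD^\top)=\Sigma$. Let $V=\Omega D$, so that $V_j$ is the residual of $D_j$ on the other coordinates, divided by its variance. Parent regression is the least squares regression of
\[
V_j\{F-E(F)\}-\nu D_j\quad\text{on}\quad D.
\]
Its population coefficient is
\[
\beta=\Gamma e_j-\nu e_j,\qquad\text{where}\quad \Gamma=E\big[VV^\top\{F-E(F)\}\big].
\]

\begin{theorem}\label{thm:identity}
Let $X$ follow \eqref{eq:model}. Assume finite third moments in version (a), finite fourth moments in (b), and $E\{(1+\|D\|^2)|F|\}<\infty$ in (c). Then
\[
\beta_j=\lambda_j\qquad\text{and}\qquad\beta_k=-\lambda_j\,\theta_{j,k}\quad\text{for all }k\neq j,
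\]
where $\sigma_j^4\lambda_j$ equals $\kappa_3(\Psi_j)$ in (a), $\kappa_4(\Psi_j)$ in (b), and $\cov\{(\Psi_j-\Psi_j')^2/2,\,F\}$ in (c).
\end{theorem}

Hence $\beta_k=0$ for every non-parent, including the indirect ancestors. If $\lambda_j\neq0$, every parent has a nonzero coefficient, and $\theta_{j,k}=-\beta_k/\beta_j$.

The reason is that $X_j$ is built from the errors of $j$ and its ancestors, while $V_j$ is built from the errors of $j$ and its children. The only error they share is $\Psi_j$, so a joint cumulant that contains both isolates the $j$-th equation. In version (c), the sum $X_j+X_j'$ acts like an environment that changes some error variances of the differences. Observed environments are used in a related way by \citet{Rothenhaeusler15}.

Suppose that we have $n$ independent copies of $(D,F)$; in version (c) they come from $n$ disjoint pairs of observations. Let $\hat\beta$ be obtained by replacing all expectations, including the one in $\Sigma$, by sample averages. The response is then estimated, so the usual least squares standard errors do not apply. We use instead the influence vector
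\begin{equation}\label{eq:influence}
\xi=(V_jV-\Omega e_j)\{F-E(F)\}+\Gamma e_j-(\Gamma D)_jV-V_j\,\Gamma D.
\end{equation}
Let $\hat\xi^{(i)}$ be its plug-in version at the $i$-th copy. For $k\ne j$ and $\theta\in\mathbb{R}$, set
\[
\hat s_k^2(\theta)=\frac1n\sum_{i=1}^n\big(\hat\xi^{(i)}_k+\theta\hat\xi^{(i)}_j\big)^2,\qquad
z_k^j(\theta)=\frac{\sqrt n\,(\hat\beta_k+\theta\hat\beta_j)}{\hat s_k(\theta)}.
\]

\begin{theorem}\label{thm:normal}
Let $X$ follow a model \eqref{eq:model} that may depend on $n$. Assume that the eigenvalues of $\Sigma$ are bounded away from zero and that $(1+\|D\|^4)(1+F^2)$ is uniformly integrable.
\begin{enumerate}
\item[(i)] If $\var(\xi_k+\theta_{j,k}\xi_j)$ is bounded away from zero, then $z_k^j(\theta_{j,k})\to\mathcal N(0,1)$ in distribution. For a fixed model, the variance condition holds whenever the errors have Lebesgue densities and $F$ is not almost surely constant.
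\item[(ii)] If $\sqrt n\,|\lambda_j\theta_{j,k}|\to\infty$, then $|z_k^j(0)|\to\infty$ in probability.
\end{enumerate}
\end{theorem}

For a fixed model and a bounded $f$, the moment condition in version (c) asks only for finite fourth moments. Under the conditions of part (i),
\begin{equation}\label{eq:pvalue}
p_k^j=2\big[1-\Phi\{|z_k^j(0)|\}\big]
\end{equation}
is an asymptotically valid p-value for the hypothesis $k\notin\PA(j)$, with $\Phi$ the standard normal distribution function. Likewise, $\{\theta:|z_k^j(\theta)|\le\Phi^{-1}(1-\alpha/2)\}$ covers $\theta_{j,k}$ with limiting probability $1-\alpha$. This is the construction of \citet{Fieller54}. It remains valid when $\lambda_j=0$, in which case it is uninformative.

\subsection{Adversarial setups}
By Theorem \ref{thm:identity}, the population regression finds either all parents or none, according to whether $\lambda_j$ is nonzero. Only a Gaussian target error defeats every choice of $f$.

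\begin{proposition}\label{prop:gauss}
Consider version (c) under the model \eqref{eq:model}.
\begin{enumerate}
\item[(i)] If $\Psi_j$ is Gaussian, then $\lambda_j=0$ for every $f$ allowed in Theorem \ref{thm:identity}.
\item[(ii)] If $\Psi_j$ is not Gaussian, then $f_u(s)=\exp\{-(s-u)^2\}$ gives $\lambda_j\neq0$ for all $u$ outside a discrete subset of $\mathbb{R}$.
\item[(iii)] If $r\ge3$ is the lowest order with $\kappa_r(\Psi_j)\neq0$, and all errors have finite $r$-th moments, then $f(s)=s^{r-2}$ gives $\lambda_j=\kappa_r(\Psi_j)/\sigma_j^4$.
\end{enumerate}
\end{proposition}

One may therefore draw $u$ from a continuous distribution, in the spirit of \citet{Bierens90}. Close to Gaussianity, the product $\lambda_j\theta_{j,k}$ in Theorem \ref{thm:normal}(ii) gives the best possible rate when the other errors are unrestricted. Let $\varphi$ be the standard normal density. Fix an $L$-Lipschitz function $g$ with $|g|\le1/2$, $\int x^ig\varphi=0$ for $i=0,1,2$, and $\gamma=\int x^3g\varphi\neq0$.

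\begin{proposition}\label{prop:rate}
Let $k\to j$ be the only edge, with weight $\theta$. Let $\Psi_j$ have density $\varphi(1+\epsilon g)$ with $|\epsilon|\le1$, and let the other errors be standard normal. Any test from $n$ observations that has level $\alpha$ at all models \eqref{eq:model} with $k\notin\PA(j)$ has power at most $\alpha+L\sqrt n\,|\epsilon\theta|$ at this model.
\end{proposition}

Here version (a) has $\lambda_j=\gamma\epsilon$. For bounded $\theta$, its power tends to one as soon as $\sqrt n\,|\epsilon\theta|\to\infty$.

\subsection{Worked example}
Take the chain $1\to2\to3$ with unit weights and unit error variances. Let $\Psi_1$ be Gaussian and let $\Psi_2,\Psi_3$ be uniform, with fourth cumulant $-6/5$. The graph is identifiable.

Ancestor regression of $X_3^3$ gives the coefficient $6/5$ to $X_1$ and the coefficient $0$ to $X_2$; the latter is an instance of \citet[Proposition 2]{SB23}. The z-statistic of $X_2$ has a centered normal limit, so with positive limiting probability only $X_1$ is selected. The second step then regresses $X_3$ on $X_1$, finds a slope near one, and reports an edge that does not exist. This failure persists at all large sample sizes.

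In version (b) of parent regression, $V=(\Psi_1-\Psi_2,\Psi_2-\Psi_3,\Psi_3)^\top$, and
\[
\beta_1=\cov(V_1V_3,X_3^2)=2-2=0,\qquad \beta_2=\cov(V_2V_3,X_3^2)=2-\tfrac45=\tfrac65,\qquad \beta_3=\tfrac45-2=-\tfrac65.
\]
This identifies $X_2$ as the only parent, with direct effect $-\beta_2/\beta_3=1$.

\section{Gaussian target errors: the limit of moment identities}
\subsection{Lower bound and matching construction}
If $\Psi_j$ is Gaussian, the other errors may still identify the graph. We ask whether some other identity can use them to detect a parent.

Fix $k\neq j$, and let $Q$ be a real polynomial in the joint cumulants $\cum(X_{i_1},\ldots,X_{i_r})$, $r\ge2$. Every polynomial in the moments of $X$ has this form, and rational functions are covered through their numerators. We measure $Q$ in two ways.
\begin{itemize}
\item The \emph{weight} of a monomial is the sum of the orders of its factors of order at least three, counted with multiplicity. Covariances do not contribute.
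\item The \emph{$j$-degree} of a monomial is the number of times the index $j$ occurs in it, covariances included. It is the power by which the monomial scales when $X_j$ is rescaled.
\end{itemize}
The weight and the $j$-degree of $Q$ are the maxima over its monomials. We call $Q$ a \emph{parent identity} if it vanishes at every model \eqref{eq:model} with all moments finite and $k\notin\PA(j)$. By continuity, it makes no difference if this is required only of models in which every error is non-Gaussian.

After multiplication by $\det(\Sigma)^2$, the coefficient $\beta_k$ in version (a) is a parent identity of weight $3$ and $j$-degree $4$. In version (b), the weight is $4$ and the $j$-degree is $5$. Ancestor regression with the cubic function, multiplied by $\det(\Sigma)$, also has weight $4$ and $j$-degree $5$, and it can be nonzero when $\Psi_j$ is Gaussian. None of these numbers depends on $p$.

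\begin{theorem}\label{thm:lower}
Let $3\le w\le p$.
\begin{enumerate}
\item[(i)] Let $Q$ be a parent identity of weight at most $w$. If $Q$ is nonzero at some model \eqref{eq:model} with finite $w$-th moments in which $\Psi_j$ is Gaussian, then its $j$-degree is at least $2^{p-w}$.
\item[(ii)] There is a parent identity of weight $w$ and $j$-degree $2^{p-w}+2w-1$ that is nonzero at such a model.
\end{enumerate}
\end{theorem}

Part (i) asks for power at just one model, whose graph, weights and other errors are arbitrary. With $p=30$ and $w=4$, the $j$-degree must rise from $5$ to at least $2^{26}$. The ordinary degree of $Q$ is at least $(2^{p-w}-w)/2$, so an identity whose degree is polynomial in $p$ needs weight $p-O(\log p)$.

The proof has two parts. The Cayley--Bacharach theorem shows that if $Q$ has power anywhere with a Gaussian $\Psi_j$, then it has power at a model in which $j$ and at least $p-w$ other Gaussian nodes can be ordered freely. Each subset of these nodes can then be placed before $j$, and each subset forces a different root on one univariate polynomial. This second step is related to the counting of partial correlation hypersurfaces by \citet{Uhler13}.

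\subsection{Optimality of parent regression}
Below the exponential threshold, no identity detects an edge that parent regression misses.

\begin{corollary}\label{cor:dominance}
Let $3\le w\le p$, and let $Q$ be a parent identity of weight at most $w$ and $j$-degree less than $2^{p-w}$. At every model \eqref{eq:model} with finite $w$-th moments where $Q\neq0$, version (c) has $\beta_k\neq0$ for $f(s)=s^{r-2}$ with some $3\le r\le w$. If $w\le4$, version (a) or (b) has $\beta_k\neq0$.
\end{corollary}

These results concern polynomial identities. They do not rule out procedures that search over orderings or test inequalities, and Corollary \ref{cor:dominance} does not compare efficiencies.

\section{Parent detection in networks}
To estimate the whole graph, compute \eqref{eq:pvalue} for all ordered pairs and apply the Bonferroni--Holm correction at level $\alpha$, as \citet{SB23} do for ancestors. Report the edge $k\to j$ for each rejected hypothesis.

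\begin{corollary}\label{cor:network}
Fix a model \eqref{eq:model} whose errors have densities and finite fourth moments, and use version (c) with $f=f_u$. For every $u$,
\[
\limsup_{n\to\infty}\PP(\text{some reported edge is not in the graph})\le\alpha.
\]
For all $u$ outside a discrete set, the probability that every edge into a node with a non-Gaussian error is reported tends to one.
\end{corollary}

In particular, if only source nodes have Gaussian errors, then for such $u$ the output equals the graph with limiting probability at least $1-\alpha$. Its transitive closure then contains all ancestral relations, including those that ancestor regression misses because of coincidences between weights and error distributions.

\appendix
\section{Proofs}\label{app:proofs}
\subsection{Additional notation}
Let $W$ have entries $W_{ll}=1$ and $W_{lk}=-\theta_{l,k}$ for $k\ne l$, and let $\omega=W^{-1}$. Then $X=\omega\Psi$, and
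\[
W_{lk}=0\ \text{ unless } l\in\CH(k)\cup k,\qquad \omega_{jl}=0\ \text{ unless } l\in\AN(j)\cup j,\qquad\omega_{jj}=1.
\]
Put $\Delta=WD$. It equals $\Psi$ in versions (a) and (b), and $(\Psi-\Psi')/\sqrt2$ in version (c). We write $[p]=\{1,\ldots,p\}$.

\subsection{Previous work}
From $\Omega=W^\top\text{diag}(\sigma_1^{-2},\ldots,\sigma_p^{-2})W$ we get
\begin{equation}\label{eq:V}
V_k=\sum_l W_{lk}\Delta_l/\sigma_l^2.
\end{equation}
This is the representation of residuals from \citet{SBY24}, quoted as Lemma 1 by \citet{SB23}. Cumulants are multilinear, and mixed cumulants of independent variables vanish. Hence, for vectors $v^1,\ldots,v^r$,
\begin{equation}\label{eq:cum}
\cum(\Psi^\top v^1,\ldots,\Psi^\top v^r)=\sum_l\kappa_r(\Psi_l)\,v^1_l\cdots v^r_l.
\end{equation}
We also use the following case of the Cayley--Bacharach theorem \citep[Theorem CB6]{EGH96}.

\begin{lemma}\label{lem:CB}
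Let $q$ hypersurfaces of degrees $d_1,\ldots,d_q$ in complex projective $q$-space meet transversely in finitely many points. A homogeneous polynomial of degree at most $d_1+\cdots+d_q-q-1$ that vanishes at all but one of these points vanishes at all of them.
\end{lemma}

\subsection{Proof of Theorem \ref{thm:identity}}
We have to show that $\beta_k=\lambda_jW_{jk}$ for all $k\in[p]$. By definition, $\Gamma_{kj}=\cov(V_kV_j,F)$.

Let $D=X$ and $r\in\{3,4\}$. With $r-2$ copies of $X_j$, equations \eqref{eq:V} and \eqref{eq:cum} give
\[
\cum(V_k,V_j,X_j,\ldots,X_j)=\sum_l\frac{\kappa_r(\Psi_l)}{\sigma_l^4}\,W_{lk}W_{lj}\,\omega_{jl}^{r-2}=\frac{\kappa_r(\Psi_j)}{\sigma_j^4}\,W_{jk}.
\]
The second equality holds because no child of $j$ is an ancestor of $j$. For $r=3$, the left side is $\cov(V_kV_j,X_j)$, which settles (a). For $r=4$, it is
\[
\cov(V_kV_j,X_j^2)-2E(V_kX_j)E(V_jX_j).
\]
Since $E(VX^\top)=I$, this settles (b).

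In version (c), equation \eqref{eq:V} gives
\[
\Gamma_{kj}=\sum_{l,m}\frac{W_{lk}W_{mj}}{\sigma_l^2\sigma_m^2}\cov(\Delta_l\Delta_m,F).
\]
Exchanging $\Psi_l$ with $\Psi_l'$ preserves the joint law, leaves $F$ unchanged, and changes the sign of $\Delta_l$ only. So the terms with $l\neq m$ vanish. A term with $l=m$ needs $m\in\CH(j)\cup j$. If $m$ is a child of $j$, then $\Delta_m$ is independent of $F$. Only $l=m=j$ remains, and $\Gamma_{kj}=W_{jk}\cov(\Delta_j^2,F)/\sigma_j^4$. \qed

\subsection{Proof of Theorem \ref{thm:normal}}
Write $E_n$ for the sample average and $C=E[DD^\top\{F-E(F)\}]$, so that $\Gamma=\Omega C\Omega$. By the assumptions, $\Sigma$, $\Omega$, $C$ and $E(F)$ are bounded. So is $\theta_{j,k}$, being a regression coefficient. Chebyshev's inequality shows that $\hat\Sigma-\Sigma$ and $E_n(F)-E(F)$ are $O_p(n^{-1/2})$. The same holds for $\hat C-C$, because
\[
\hat C=E_n\big[(DD^\top-\Sigma)\{F-E(F)\}\big]-(\hat\Sigma-\Sigma)\{E_n(F)-E(F)\}.
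\]
With probability tending to one $\hat\Sigma$ is invertible, and expanding the inverse gives
\[
\hat\Gamma-\Gamma=\Omega(\hat C-C)\Omega-\Omega(\hat\Sigma-\Sigma)\Gamma-\Gamma(\hat\Sigma-\Sigma)\Omega+O_p(n^{-1}).
\]
Up to $O_p(n^{-1})$, the right side is the sample average of
\[
(VV^\top-\Omega)\{F-E(F)\}-\Gamma-(VD^\top-I)\Gamma-\Gamma(DV^\top-I).
\]
This matrix has mean zero, and its $j$-th column is \eqref{eq:influence}. Thus
\begin{equation}\label{eq:linear}
\hat\beta-\beta=E_n(\xi)+O_p(n^{-1}).
\end{equation}

Each coordinate of $\xi$ is a linear combination of $1$, $F$ and the entries of $DD^\top$ and $DD^\top F$. The coefficients are bounded and consistently estimated. A product of two of these variables is at most a constant times $(1+\|D\|^4)(1+F^2)$. Uniform integrability therefore gives the Lindeberg condition for $\xi$. It also gives, by the weak law of large numbers, $\hat s_k^2(\theta)=\var(\xi_k+\theta\xi_j)+o_p(1)$ for bounded $\theta$.

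By Theorem \ref{thm:identity}, $\beta_k+\theta_{j,k}\beta_j=0$. The limit in (i) now follows from \eqref{eq:linear} and Slutsky's theorem. For (ii), use $\sqrt n\hat\beta_k=-\sqrt n\lambda_j\theta_{j,k}+O_p(1)$ and $\hat s_k(0)=O_p(1)$.

It remains to check the variance condition when the errors have densities. We can write
\[
\xi_k+\theta\xi_j=H_1(D)\{F-E(F)\}+H_2(D),
\]
with polynomials $H_1,H_2$ of degree at most two. The quadratic part of $H_1$ is $(V_k+\theta V_j)V_j$, a product of two nonzero linear forms in $D$. In (a) and (b), the display is thus a nonzero polynomial in $X$, and it is nonzero almost surely. In (c), $tH_1+H_2$ is the zero polynomial for at most one $t$, and $F-E(F)$ differs from that value with positive probability. Since $(D,X+X')$ has a joint density, the display is nonzero almost surely on that event. A centered variable that is not almost surely zero has positive variance. \qed

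\subsection{Proof of Proposition \ref{prop:gauss}}
Write $S=X_j+X_j'=\Psi_j+\Psi_j'+N$, where $N$ is independent of $(\Psi_j,\Psi_j')$.

(i) For Gaussian $\Psi_j$, the difference $\Delta_j$ is independent of $\Psi_j+\Psi_j'$, and hence of $S$.

(ii) We follow the calculation of \citet{Lukacs42}; second derivatives of log characteristic functions are also used for source separation by \citet{Yeredor00}. Let $\phi$ and $\chi$ be the characteristic functions of $\Psi_j$ and $N$. The finite signed measure $\mu(A)=\cov(\Delta_j^2,1_{\{S\in A\}})$ has Fourier transform
\[
\chi(t)\big\{\phi'(t)^2-\phi(t)\phi''(t)-\sigma_j^2\phi(t)^2\big\}.
\]
If $\mu=0$, then $(\log\phi)''=-\sigma_j^2$ near zero. In that case $\Psi_j$ has all the moments of a Gaussian law and is Gaussian. So $\mu\neq0$. The function
\[
u\mapsto\sigma_j^4\lambda_j=\int\exp\{-(s-u)^2\}\,d\mu(s)
\]
is then not identically zero, because its Fourier transform is not. It extends to an entire function, so its zeros form a closed discrete set.

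(iii) For $i\ge1$, $\cov\{\Delta_j^2,(\Psi_j+\Psi_j')^i\}$ equals $E(\Psi_j^{i+2})$ plus a polynomial in lower moments, and it is zero for a Gaussian law. The moments of $\Psi_j$ below order $r$ are Gaussian, and the $r$-th exceeds its Gaussian value by $\kappa_r(\Psi_j)$. The covariance is therefore $0$ for $i<r-2$ and $\kappa_r(\Psi_j)$ for $i=r-2$. The binomial expansion of $S^{r-2}$ completes the proof. \qed

\subsection{Proof of Proposition \ref{prop:rate}}
The isolated variables can be ignored. In the coordinates $y=x_k$ and $z=x_j-\theta x_k$, the given law $P_1$ has density $\varphi(y)\varphi(z)\{1+\epsilon g(z)\}$. Rotate to
\[
\tilde y=\frac{y-\theta z}{\sqrt{1+\theta^2}},\qquad \tilde z=\frac{z+\theta y}{\sqrt{1+\theta^2}},
\]
and let $P_0$ have density $\varphi(\tilde y)\varphi(\tilde z)\{1+\epsilon g(\tilde z)\}$. Under $P_0$, the coordinates $\tilde y$ and $\tilde z$ are independent and centered, with $x_j=\sqrt{1+\theta^2}\,\tilde z$ and $x_k=(\tilde y+\theta\tilde z)/\sqrt{1+\theta^2}$. Hence $P_0$ is a model \eqref{eq:model} in which $j$ has no parents.

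Since $\varphi(\tilde y)\varphi(\tilde z)=\varphi(y)\varphi(z)$ and $1+\epsilon g\ge1/2$, the Kullback--Leibler and chi-squared divergences satisfy
\[
\text{KL}(P_1,P_0)\le\chi^2(P_1,P_0)\le2\epsilon^2L^2\iint(z-\tilde z)^2\varphi(y)\varphi(z)\,dy\,dz\le2\epsilon^2L^2\theta^2.
\]
The last step uses that the integral equals $2-2(1+\theta^2)^{-1/2}\le\theta^2$. By Pinsker's inequality, the laws of $n$ observations are within total variation distance $L\sqrt n\,|\epsilon\theta|$. \qed

\subsection{Proof of Theorem \ref{thm:lower}}
\paragraph{Models with a given covariance.}
Let $\Sigma$ be positive definite, and let $l\notin T\subseteq[p]$. Denote by $\varepsilon$ the least squares residual of $X_l$ on $X_T$, and put
\[
a(l,T)=\cov(X,\varepsilon)/\var(\varepsilon)\in\mathbb{R}^p.
\]
This vector is a continuous function of $\Sigma$ alone. For $a=a(l,T)$ we have $\varepsilon=\var(\varepsilon)(\Omega a)^\top X$. Therefore
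\begin{equation}\label{eq:zeros}
a_m=0\quad(m\in T),\qquad(\Omega a)_m=0\quad(m\notin T\cup l).
\end{equation}

Given $\Sigma$ and any ordering of $[p]$, regress each variable on its predecessors. These coefficients, together with any independent centered errors having the residual variances, define a model \eqref{eq:model} with covariance $\Sigma$. Every model arises in this way. The $l$-th column of its matrix $\omega$ is $a(l,T)$, where $T$ is the set of predecessors of $l$.

For $k\in B\subseteq[p]\setminus j$, let $b_B$ be the coefficient of $X_k$ in the regression of $X_j$ on $X_B$. Call $\Sigma$ \emph{generic} if all its marginal and partial correlations are nonzero and the numbers $b_B$ are pairwise distinct. Generic matrices are dense, since each condition excludes the zeros of a rational function that is not identically zero. For partial correlations this is clear. For $m\in B\setminus B'$, the chain $k\to m\to j$ with unit weights and no other edges has $b_B=0$ and $b_{B'}=1$.

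For generic $\Sigma$, the zeros in \eqref{eq:zeros} are the only zeros of $a$ and $\Omega a$. Indeed, $a_l=1$ and $(\Omega a)_l=1/\var(\varepsilon)$, and each remaining entry is a nonzero multiple of a partial correlation.

The next lemma says that a polynomial of low degree cannot hold many variables on prescribed sides of a node.

\begin{lemma}\label{lem:exchange}
Let $\Sigma$ be generic, let $B$, $M^-$ and $M^+$ be disjoint subsets of $[p]$, and let $l\neq l'$ belong to $M=M^-\cup M^+$. Let $H$ be a homogeneous polynomial on $\mathbb{R}^p$ of degree less than $|M|$ with
\[
H\big[a\{l,B\cup(M^-\setminus l)\}\big]\neq0.
\]
Then there are $\tilde l\in\{l,l'\}$ and $T\subseteq M\setminus\tilde l$ such that $T\neq M^-\setminus\tilde l$ and $H\{a(\tilde l,B\cup T)\}\neq0$.
\end{lemma}

\begin{proof}
For each $m\in[p]$, choose one of the two linear forms $a\mapsto a_m$ and $a\mapsto(\Omega a)_m$. Any such choice gives $p$ linearly independent forms, because a real common zero satisfies $a^\top\Omega a=0$. Consequently
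\[
\mathcal E=\{a\in\mathbb{C}^p:\ a_m=0\ (m\in B),\ \ (\Omega a)_m=0\ (m\notin B\cup M)\}
\]
has dimension $|M|$, and its projective space has dimension $q=|M|-1$. Let $\ell(a)=(\Omega a)_l$ if $l\in M^-$, and $\ell(a)=a_l$ if $l\in M^+$. In this projective space consider the $q-1$ quadrics and the one cubic
\[
a_m(\Omega a)_m=0\quad(m\in M\setminus\{l,l'\}),\qquad a_{l'}(\Omega a)_{l'}\,\ell(a)=0.
\]
A common zero annihilates one linear factor of each equation. By linear independence, each choice of factors determines a single point, which \eqref{eq:zeros} identifies. There are two kinds.
\begin{itemize}
\item If $a_{l'}$ or $(\Omega a)_{l'}$ is chosen in the cubic, we obtain the points $a(l,B\cup T)$ for all $T\subseteq M\setminus l$.
\item If $\ell$ is chosen, we obtain points $a(l',B\cup T)$ with $T\subseteq M\setminus l'$. Here $l\notin T$ if $l\in M^-$, and $l\in T$ if $l\in M^+$. In both cases $T\neq M^-\setminus l'$.
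\end{itemize}
By genericity, exactly one factor of each equation vanishes at each of these points. So the points are distinct. At each of them the differentials of the equations are nonzero multiples of independent linear forms, so the intersection is transverse.

The degree bound in Lemma \ref{lem:CB} is $2(q-1)+3-q-1=q$, which is at least the degree of $H$. Since $H$ is nonzero at one intersection point, it is nonzero at a second one. Every intersection point other than the given one has the required form.
\end{proof}

\paragraph{Part (i), step 1: isolating one coefficient.}
By \eqref{eq:cum}, the $r$-th cumulant tensor of $X$ is $\sum_l\kappa_r(\Psi_l)\,\omega_{\cdot l}^{\otimes r}$. Insert this into $Q$ for $3\le r\le w$. At the given model, $Q$ becomes a polynomial in the numbers $\kappa_r(\Psi_l)$ with $l\neq j$, and it takes a nonzero value. So some monomial has a nonzero coefficient. Let $l_1,\ldots,l_d$ be the nodes occurring in it, listed in a causal order of the model, and let $\mu_{r,s}$ be the exponent of $\kappa_r(\Psi_{l_s})$. For now $d=0$ is allowed.

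For indeterminates $c_{r,s}$ and arbitrary vectors $a^1,\ldots,a^d$, evaluate $Q$ at the covariance $\Sigma$ and the higher cumulant tensors
\begin{equation}\label{eq:tensors}
\sum_{s=1}^dc_{r,s}(a^s)^{\otimes r},\qquad 3\le r\le w.
\end{equation}
Let $R(\Sigma;a^1,\ldots,a^d)$ be the coefficient of $\prod_{r,s}c_{r,s}^{\mu_{r,s}}$ in the result. This polynomial is homogeneous in $a^s$ of degree $w_s=\sum_rr\mu_{r,s}$, and
\begin{equation}\label{eq:weights}
w_s\ge3,\qquad w_1+\cdots+w_d\le w.
\end{equation}

From now on $R$ is fixed, but the nodes $l_s$ may vary. A \emph{configuration} is an ordered partition
\[
\mathcal C=(G_0,l_1,G_1,\ldots,l_d,G_d)
\]
of $[p]$ into single nodes $l_s\neq j$ and possibly empty blocks $G_s$. Let $h$ be the index with $j\in G_h$. Let $T_s$ be the set of all nodes listed before $l_s$, and define
\[
R(\Sigma,\mathcal C)=R\{\Sigma;a(l_1,T_1),\ldots,a(l_d,T_d)\}.
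\]
The given model provides $\Sigma$ and $\mathcal C$ with $R(\Sigma,\mathcal C)\neq0$. By continuity, we may take $\Sigma$ generic.

\paragraph{Step 2: where the coefficient must vanish.}
Let $\Sigma'$ be positive definite and let $\mathcal C$ be a configuration. Suppose that the blocks can be ordered internally so that the resulting ordering, together with $\Sigma'$, gives $\theta_{j,k}=0$. We claim that $R(\Sigma',\mathcal C)=0$.

Take Gaussian errors in the blocks. At each $l_s$, add to the Gaussian density a small linear combination of bounded, compactly supported functions that are dual to $1,x,\ldots,x^w$ under integration. In this way the mass, mean and variance can be kept fixed while the moments of orders $3,\ldots,w$ vary freely near their Gaussian values. The error cumulants $c_{r,s}$ then fill a neighborhood of zero. All these models have $k\notin\PA(j)$ and cumulant tensors \eqref{eq:tensors}. So $Q$ vanishes identically as a polynomial in the $c_{r,s}$, which proves the claim.

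In particular, $R(\Sigma,\mathcal C)\neq0$ forces $k$ to be listed before the block $G_h$, since otherwise $j$ could be placed before $k$. Thus $h\ge1$ and $d\ge1$.

\paragraph{Step 3: enlarging the block of the target.}
Keep the generic $\Sigma$ fixed. Among the configurations with $R(\Sigma,\mathcal C)\neq0$, choose one that first minimizes $h$ and then minimizes
\[
J=\sum_{s=0}^d|s-h|\,|G_s|.
\]
The nodes outside $G_h$ are partitioned into the sets
\[
M_s=G_{s-1}\cup l_s\quad(1\le s\le h),\qquad M_s=l_s\cup G_s\quad(h<s\le d).
\]
We show that
\begin{equation}\label{eq:small}
|M_s|\le w_s\quad(s\neq h),\qquad|M_h|\le w_h-1.
\end{equation}
Suppose that this fails for some $s$. Then $|M_s|\ge3$, and we can pick $l'\in M_s\setminus l_s$. We apply Lemma \ref{lem:exchange} with $l=l_s$, with $B$ the set of nodes listed before $M_s$, and with $H$ equal to $R$ as a function of its $s$-th vector argument. In each of the three cases below, $\tilde l\neq j$ replaces $l_s$, and the other changes only redistribute nodes within $G_{s-1}\cup l_s\cup G_s$. The other pairs $(l_{s'},T_{s'})$ stay the same, so the new configuration again has a nonzero value of $R$.

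\emph{Case $s<h$.} Take $M^-=M_s$ and $M^+=\emptyset$. The lemma gives $T\subsetneq M_s\setminus\tilde l$. Replace $G_{s-1}$ by $T$, and add the nonempty set $M_s\setminus(T\cup\tilde l)$ to $G_s$. This keeps $h$ and lowers $J$.

\emph{Case $s>h$.} Take $M^-=\emptyset$ and $M^+=M_s$. The lemma gives $T\neq\emptyset$. Add $T$ to $G_{s-1}$, and replace $G_s$ by $M_s\setminus(T\cup\tilde l)$. This keeps $h$ and lowers $J$.

\emph{Case $s=h$.} Take $M^-=M_h$ and $M^+=\{j\}$, so that $|M|=|M_h|+1>w_h$. Replace $G_{h-1}$ by $T$, and replace $G_h$ by $(G_h\cup M_h)\setminus(T\cup\tilde l)$. If $j\in T$, this lowers $h$. Otherwise $T\subsetneq M_h\setminus\tilde l$, and the change keeps $h$ and lowers $J$.

Each case contradicts the choice of $\mathcal C$, which proves \eqref{eq:small}. Together with \eqref{eq:weights},
\begin{equation}\label{eq:large}
|G_h\setminus j|=p-1-\sum_{s=1}^d|M_s|\ge p-w.
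\end{equation}

\paragraph{Step 4: counting roots.}
Let $A$ be the set of nodes listed before $G_h$. By step 2, $k\in A$. For $t\in\mathbb{R}$, let $L_t=I+te_je_k^\top$. This map replaces $X_j$ by $X_j+tX_k$ and leaves the other coordinates unchanged. Define
\[
\rho(t)=R(L_t\Sigma L_t^\top,\mathcal C).
\]
Then $\rho(0)\neq0$.

Every $T_s$ that contains $j$ also contains $k$, and $l_s\neq j$. So the map does not change the residual of $X_{l_s}$ on $X_{T_s}$, and the vector $a(l_s,T_s)$ for the new covariance is $L_t$ times the old one. It follows that $\rho(t)$ is the coefficient of $\prod c_{r,s}^{\mu_{r,s}}$ in $Q$ after $L_t$ has been applied to every index of $\Sigma$ and of the tensors \eqref{eq:tensors}. Each occurrence of the index $j$ contributes at most one power of $t$. Hence $\rho$ is a nonzero polynomial whose degree is at most the $j$-degree of $Q$.

For $S\subseteq G_h\setminus j$, order the block $G_h$ with $S$ first, then $j$, then the rest. With covariance $L_t\Sigma L_t^\top$, this ordering gives $\theta_{j,k}=b_{A\cup S}+t$. By step 2, $\rho(-b_{A\cup S})=0$. These roots are distinct because $\Sigma$ is generic, and by \eqref{eq:large} there are at least $2^{p-w}$ of them. This proves (i).

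\paragraph{Part (ii).}
Choose $T\subseteq[p]\setminus j$ with $k\in T$ and $|T|=w-1$. With $V=\Omega X$, set
\[
Q=\det(\Sigma)^{w-1}\,\cum\{X_j,(V_m)_{m\in T}\}\prod_{T\subseteq B\subseteq[p]\setminus j}b_B\det(\Sigma_{B,B}).
\]
Since $\det(\Sigma)\Omega$ is the adjugate of $\Sigma$, the part before the product is a polynomial of weight $w$. When $X_j$ is multiplied by $c$, the determinant is multiplied by $c^2$ and the $V_m$, $m\neq j$, do not change. So this part has $j$-degree $2w-1$. By Cramer's rule, each of the $2^{p-w}$ factors in the product is a polynomial in $\Sigma$ of $j$-degree one.

By \eqref{eq:V} and \eqref{eq:cum},
\begin{equation}\label{eq:construction}
\cum\{X_j,(V_m)_{m\in T}\}=\sum_l\kappa_w(\Psi_l)\,\omega_{jl}\prod_{m\in T}\frac{W_{lm}}{\sigma_l^2}.
\end{equation}
If this is nonzero, some $l\in\AN(j)\cup j$ has $T\subseteq\PA(l)\cup l$. Then $T\subseteq\AN(j)$, so the product in $Q$ contains the factor with $B=\AN(j)$, for which $b_B=\theta_{j,k}$. Hence $Q$ is a parent identity.

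Finally, take a generic $\Sigma$ and an ordering that starts with $T\setminus k$, followed by $k$ and then $j$. Let $\kappa_w(\Psi_k)\neq0$, and let all other errors be Gaussian. Only the term $l=k$ remains in \eqref{eq:construction}. By genericity, this term and all the $b_B$ are nonzero. Thus $Q\neq0$ at a model with Gaussian $\Psi_j$. \qed

\subsection{Proof of Corollary \ref{cor:dominance}}
Suppose that $Q\neq0$ at the model. We first check that $\theta_{j,k}\neq0$. Otherwise, with the coefficients and error variances held fixed, $Q$ would be a polynomial in the error cumulants that vanishes near zero, by the perturbation in step 2 above, and hence everywhere.

If $\kappa_r(\Psi_j)=0$ for all $3\le r\le w$, then replacing $\Psi_j$ by a Gaussian error of the same variance would not change $Q$. This contradicts Theorem \ref{thm:lower}(i). Take the lowest order $r\ge3$ with $\kappa_r(\Psi_j)\neq0$, and apply Theorem \ref{thm:identity} and Proposition \ref{prop:gauss}(iii). \qed

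\subsection{Proof of Corollary \ref{cor:network}}
The variable $f_u(X_j+X_j')$ is bounded, and it is not constant because $X_j+X_j'$ has a density. By Theorem \ref{thm:normal}(i), the p-values of the $m_0$ true hypotheses are asymptotically uniform. The Bonferroni--Holm procedure rejects a true hypothesis only if one of these p-values is at most $\alpha/m_0$, so a union bound gives the first claim.

For the second claim, exclude the finitely many discrete sets from Proposition \ref{prop:gauss}(ii). By Theorem \ref{thm:normal}(ii), the p-value of every edge into a node with a non-Gaussian error then tends to zero in probability. \qed

\end{document}
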